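# Optimal Inside-Outside Computation Is Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation (BP) on a junction tree is known to be the inside-outside computation on one particular explanation graph. We prove a converse. For every discrete Bayesian network whose table entries are treated as independent parameters, the cheapest of all explanation graphs costs exactly as much as BP on the best binary junction tree, whatever nonnegative prices are put on additions and multiplications. When both prices are positive, the inside and outside probabilities of every cheapest graph are BP messages. The same results hold for group codes.

## 1 Introduction

Sato [2007] wrote a junction tree as a probabilistic logic program. He proved that the inside and outside probabilities of the resulting explanation graph are the messages of the collecting and distributing phases of BP. Thus BP is one instance of the generalized inside-outside (IO) computation.

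A Bayesian network (BN) has many other explanation graphs, however. A graph may eliminate variables in an order that depends on the values of other variables. It may also form partial sums that belong to no table, and share them arbitrarily. This freedom is one motivation for propositionalizing BNs, and Sato's theorem does not say what it is worth.

Existing lower bounds answer the question only in part. For general structures they are asymptotic, such as the bound $\Theta(d^{\,\mathrm{tw}+1})$ for a fixed graph of treewidth $\mathrm{tw}$ as the domain size $d$ grows [Komarath *et al.*, 2020]. Exact counts are known for particular polynomials [Schnorr, 1976; Jerrum and Snir, 1982], and for competitors that are already assumed to be trellises [McEliece, 1996].

We give an exact answer for every network and all domain sizes.

* No explanation graph is cheaper than BP on the best binary junction tree, even by one operation. This holds for multiplications, for additions, and for any nonnegative combination of the two (Theorem 3.1). It also holds when the outside pass is included (Corollary 3.1).
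* Sato's identities between IO probabilities and BP messages hold in every graph of minimum size, with no assumption on how the graph was built. If the best tree is unique, the graph is the BP graph of that tree, up to the arrangement of its sums (Theorem 3.2).

Two assumptions apply. Computation uses neither subtraction nor division. Distinct table entries are distinct free parameters, as in BP without normalization; Corollary 3.2 relaxes this for normalized tables.

Section 2 fixes notation. Section 3 proves four lemmas, and then the theorems and their extensions. Section 4 compares them with earlier work.

## 2 Background

### 2.1 Bayesian networks and binary junction trees

Consider a BN with evidence that restricts each variable $X_i$ to a nonempty subset $R_i$ of its range. For a set $F$ of variables, let $R(F)$ be the product of their sets $R_i$. Index the conditional probability tables by $I=\{1,\dots,m\}$, where $m\ge2$, and let $F_j$ be the set of variables of table $j$. The probability of the evidence is

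$$Z=\sum_x\prod_{j\in I}\theta_j(x_{F_j}).$$

We call the entries $\theta_j(y)$, $y\in R(F_j)$, *atoms*, and regard $Z$ as a polynomial in them. They correspond to the `msw` atoms of PRISM [Sato and Kameya, 2001]. The sets $F_j$ may be any sets covering the variables, so Markov networks and evidence indicators are included.

For $J\subseteq I$ write $\bar J=I\setminus J$. Let $\partial J$ be the set of variables that occur both in a table of $J$ and in a table of $\bar J$. The *message* $\mu_J(x_{\partial J})$ is the product of the tables in $J$, summed over their variables outside $\partial J$.

A *binary junction tree* [Shenoy, 1997; Darwiche, 2001] is a rooted binary tree with leaf set $I$. We identify each node with the set $J$ of leaves below it. Leaf $j$ has cluster $F_j$ and potential $\theta_j$. A node with children $K$ and $L$ has cluster $\partial K\cup\partial L$ and potential $1$. A variable then occupies exactly the subtree spanned by the leaves that contain it, so the running intersection property holds. On the edge above $J$, BP sends $\mu_J$ while collecting evidence and $\mu_{\bar J}$ while distributing it.

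### 2.2 Regular models

Our proofs use only one property of $Z$, which also holds in some models with deterministic constraints.

Let $C\subseteq Y_1\times\dots\times Y_m$ be a nonempty finite set, whose elements we call *explanations*. Write $C_J$ for its projection to $J$, and assume $C_{\{j\}}=Y_j$. Take an atom $\theta_j(y)$ for each $y\in Y_j$, and put

$$\theta_u=\prod_{j\in J}\theta_j(u_j)\quad(u\in C_J),\qquad Z=\sum_{c\in C}\theta_c .$$

Let $B_J$ be the bipartite graph with sides $C_J$ and $C_{\bar J}$ in which $u$ and $t$ are adjacent when $(u,t)\in C$. We call $C$ *regular* if there are numbers $k(J)$ such that, for every $J$, each component of $B_J$ is complete bipartite, with $k(J)$ vertices in $C_J$ and $k(\bar J)$ vertices in $C_{\bar J}$.

The components are the *states* of $J$, and equally of $\bar J$. Their number is denoted by $s(J)$, so $|C_J|=s(J)k(J)$. The vertices of a state $z$ that lie in $C_J$ form a *class* of $J$. We define $\mu_J(z)$ as the sum of $\theta_u$ over this class. In particular $\mu_I=Z$ and $\mu_\emptyset=1$.

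There are two main examples.

* **Bayesian networks.** Take $C=\{(x_{F_1},\dots,x_{F_m})\}$. Two vertices of $B_J$ on opposite sides are adjacent exactly when they agree on $\partial J$. So $C$ is regular, its states are the elements of $R(\partial J)$, and $\mu_J$ is the message of Section 2.1.
* **Group codes.** Let $C$ be a subgroup of a product of finite groups, for instance a linear code. Let $N_J$ be the normal subgroup of elements that are trivial outside $J$. The edge sets of the components of $B_J$ are the cosets of $N_JN_{\bar J}$, so $C$ is regular with $k(J)=|N_J|$. The states are those of the minimal tree realizations of Forney [2003].

From now on $C$ is a regular model. The next lemma is the usual message recursion.

**Lemma 2.1** *Let $J$ be the disjoint union of nonempty sets $K$ and $L$. Then*

$$\mu_J(z)=\sum_{(z_1,z_2)}\mu_K(z_1)\,\mu_L(z_2),\tag{1}$$

*where the sum is over the pairs of states whose classes have their product inside the class of $z$. Over all $z$, the number of terms is*

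$$w(K,L)=\frac{|C_J|}{k(K)\,k(L)}\ \ge\ \max\{s(J),s(K),s(L)\}.$$

(Proof) Let $(u,v)\in C_J$, and choose $t$ with $(u,v,t)\in C$. By regularity we stay in $C$ if we replace $u$ by any member of its class, and then $v$ by any member of its class. The resulting pairs are all adjacent to $t$, so they lie in one class of $J$.

Thus $C_J$ is partitioned into products of a class of $K$ and a class of $L$, each contained in a class of $J$. This gives Eq. 1 and the count. Every class of $J$ contains one of these products, and every class of $K$ or $L$ is a factor of one. This gives the inequality. Q.E.D.

For a BN, $w(K,L)=|R(\partial K\cup\partial L)|$ is the size of the cluster table.

Let $Q$ be a family of nonempty subsets of $I$. A *schedule* for $Q$ is a family $\Sigma\supseteq Q$ of nonempty subsets of $I$ in which each member $J$ with $|J|\ge2$ is given a *split* $J=K\sqcup L$ with $K,L\in\Sigma$. A binary junction tree is a schedule for $\{I\}$.

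A schedule computes the messages of its singletons by adding atoms, and its other messages by Eq. 1. At a member $J$ with split $(K,L)$ it performs $M_J(\Sigma)=w(K,L)$ multiplications. For all other $J$ we put $M_J(\Sigma)=0$. Its number of additions is

$$A(\Sigma)=\sum_{\{j\}\in\Sigma}\bigl(|Y_j|-s(\{j\})\bigr)+\sum_{J\in\Sigma,\ |J|\ge2}\bigl(M_J(\Sigma)-s(J)\bigr).\tag{2}$$

### 2.3 Explanation graphs and inside-outside probabilities

An *explanation graph* $G$ is a finite directed acyclic graph whose leaves are distinct atoms. Every other node is an AND node or an OR node with two children. Longer conjunctions and disjunctions are bracketed into binary ones. The polynomial $\mathrm{inside}(g)$ is obtained by reading AND as a product and OR as a sum. We write $M(G)$ and $A(G)$ for the numbers of AND and OR nodes.

We call $G$ a *graph for $Q$* if two conditions hold.

* For each $J\in Q$ and each state $z$ of $J$, there is an *output* node whose inside polynomial has the same monomials as $\mu_J(z)$.
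* Every node is an output or lies below one.

Coefficients are unrestricted, so we do not assume that disjuncts are mutually exclusive. A schedule $\Sigma$ for $Q$ gives such a graph $G_\Sigma$, with the operation counts above.

A graph for $\{I\}$ is called a *graph for $Z$*, and its output is the *root*. It is *exact* if $\mathrm{inside}(\mathrm{root})=Z$. Outside probabilities are defined by $\mathrm{outside}(\mathrm{root})=1$ and

$$\mathrm{outside}(g)=\sum_{h=g\vee g'}\mathrm{outside}(h)+\sum_{h=g\wedge g'}\mathrm{outside}(h)\,\mathrm{inside}(g'),\tag{3}$$

with one term for each arc from a parent $h$ to $g$. The *IO computation* evaluates all inside probabilities and then Eq. 3.

For a binary junction tree $T$ of a BN, $G_T$ is the graph of Sato's program. Theorems 3.1 and 3.2 of [Sato, 2007] state that the inside and outside passes on it are the collecting and distributing phases of BP on $T$.

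## 3 Optimal IO computation as belief propagation

We draw an explanation at random and read a schedule off the part of the graph that derives it. We then show that the expected cost of this schedule is at most the cost of the graph. In Sections 3.1 and 3.2, $G$ is an arbitrary graph for $Q$.

### 3.1 Nodes as partial messages

**Lemma 3.1** *Each node $g$ has a nonempty* scope *$J_g\subseteq I$ and a nonempty set $U_g$, contained in one class of $J_g$, such that the monomials of $\mathrm{inside}(g)$ are the $\theta_u$ with $u\in U_g$. Moreover:*

* *if $g=g_1\vee g_2$, then $J_g=J_{g_1}=J_{g_2}$ and $U_g=U_{g_1}\cup U_{g_2}$;*
* *if $g=g_1\wedge g_2$, then $J_g=J_{g_1}\sqcup J_{g_2}$ and $U_g=U_{g_1}\times U_{g_2}$.*

(Proof) Follow a path from $g$ up to an output, say the one for $\mu_J(z)$. At each AND node above $g$ on this path, choose a monomial of the other child. Let $\pi$ be the product of the chosen monomials.

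Nothing cancels, so $\pi$ times any monomial of $g$ is a monomial of $\mu_J(z)$. Hence $\pi=\theta_v$ for a tuple $v$ on some $J'\subseteq J$. Every monomial of $g$ is then $\theta_u$ for a tuple $u$ on $J_g=J\setminus J'$ such that $(u,v)$ is in the class of $z$. The scope is nonempty because $G$ has no constants.

Choose $t\in C_{\bar J}$ in the state $z$. All these tuples $u$ are adjacent to $(v,t)$ in $B_{J_g}$, so they lie in one class. The last two assertions follow because each monomial of a node contains exactly one atom for each index in its scope. Q.E.D.

We define

$$n(g)=\frac{|C_{J_g}|}{|U_g|},\qquad \rho(g)=\frac{k(J_g)}{|U_g|},\qquad e(g)=n(g)-s(J_g)=s(J_g)\bigl(\rho(g)-1\bigr).$$

By Lemma 3.1, $\rho(g)\ge1$ and $e(g)\ge0$. Equality holds exactly when $U_g$ is a whole class, as it is at every output. A leaf of scope $\{j\}$ has $e(g)=|Y_j|-s(\{j\})$. For an AND node $g=g_1\wedge g_2$, put $w(g)=w(J_{g_1},J_{g_2})$.

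**Lemma 3.2** *For $g=g_1\wedge g_2$ we have*

$$n(g)=w(g)\,\rho(g_1)\,\rho(g_2),\qquad e(g)-e(g_1)-e(g_2)\ \ge\ w(g)-s(J_g).$$

(Proof) The identity follows from $|U_g|=|U_{g_1}||U_{g_2}|$. Write $\rho_i=\rho(g_i)$. Since $(\rho_1-1)(\rho_2-1)\ge0$, and $w(g)\ge s(J_{g_i})$ by Lemma 2.1,

$$n(g)\ \ge\ w(g)+w(g)(\rho_1-1)+w(g)(\rho_2-1)\ \ge\ w(g)+e(g_1)+e(g_2).$$

Subtracting $s(J_g)$ gives the inequality. Q.E.D.

### 3.2 The schedule of an explanation

Let $c$ be uniformly distributed on $C$. We say that $g$ *matches* $c$ if $c_{J_g}\in U_g$. Each element of $C_J$ has $k(\bar J)$ extensions in $C$, so $c_J$ is uniform on $C_J$. Therefore

$$\Pr[g\text{ matches }c]=1/n(g).\tag{4}$$

Given $c$, we mark nodes as *active* by the following rules.

1. For each $J\in Q$, the output for the state containing $c_J$ is active.
2. Both children of an active AND node are active.
3. An active OR node $g$ *selects* its first child that matches $c$. This child, written $g^c$, is active.

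By Lemma 3.1 every active node matches $c$, so the selection is always possible. For each OR node $g$ define the *charge*

$$D_g(c)=\begin{cases}n(g^c)-n(g)&\text{if $g$ is active,}\\ 0&\text{otherwise.}\end{cases}$$

The next two lemmas show that each OR node is charged at most one on average, and that the charges pay for all the additions of a schedule.

**Lemma 3.3** *For $g=g_1\vee g_2$ we have $\mathbb E\,D_g\le1$. If equality holds, then $U_{g_1}\cap U_{g_2}=\emptyset$, and $g$ is active whenever it matches $c$.*

(Proof) Let $p_i$ be the probability that $g$ is active and selects its $i$-th child. We have $p_i\le1/n(g_i)$ by Eq. 4, and $n(g_i)\ge n(g)$. Hence

$$\mathbb E\,D_g=\sum_{i=1}^2p_i\bigl(n(g_i)-n(g)\bigr)\le\sum_{i=1}^2\Bigl(1-\frac{n(g)}{n(g_i)}\Bigr)=2-\frac{|U_{g_1}|+|U_{g_2}|}{|U_g|}\le1 .$$

Equality in the last step means that the two sets are disjoint. In that case $n(g_i)>n(g)$ for both $i$, so equality in the first inequality forces $p_i=1/n(g_i)$. Then $g$ is active with probability $p_1+p_2=1/n(g)$, which is the probability that it matches. Q.E.D.

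**Lemma 3.4** *For each $c$, the scopes of the active nodes form a schedule $\Sigma_c$ for $Q$ such that*

$$M_J(\Sigma_c)\le\sum_{\substack{g\text{ active AND}\\ J_g=J}}w(g)\quad\text{for all }J,\qquad A(\Sigma_c)\le\sum_{g\text{ OR}}D_g(c).$$

(Proof) Starting at an active node and following selected children, we reach an active leaf or AND node of the same scope. For each scope $J$ with $|J|\ge2$, choose one active AND node of that scope and use the scopes of its children as the split of $J$. This gives a schedule for $Q$, and the first inequality.

In the rest of the proof, all sums are over active nodes. A node activated by rule 1 has $e=0$. Every other active node is a child of an active AND node or is selected by an active OR node. Since $e\ge0$,

$$\sum_g e(g)\ \le\sum_{g\text{ OR}}e(g^c)+\sum_{g=g_1\wedge g_2}\bigl(e(g_1)+e(g_2)\bigr).$$

An OR node has the same scope as its children, so $D_g(c)=e(g^c)-e(g)$. Rearranging and applying Lemma 3.2,

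$$\begin{aligned}
\sum_{g\text{ OR}}D_g(c)&\ \ge\sum_{g\text{ leaf}}e(g)+\sum_{g=g_1\wedge g_2}\bigl(e(g)-e(g_1)-e(g_2)\bigr)\\
&\ \ge\sum_{g\text{ leaf}}e(g)+\sum_{g\text{ AND}}\bigl(w(g)-s(J_g)\bigr).
\end{aligned}$$

The terms in the last line are nonnegative, and they include all the terms of Eq. 2 for $\Sigma_c$. Q.E.D.

In a graph for $Z$, a *proof tree* is obtained by descending from the root, keeping both children of each AND node and one child of each OR node. The children of an AND node have disjoint nonempty scopes. So no node occurs twice in a proof tree, and its nodes of any one scope form a path.

The active nodes for $c$ form a proof tree with monomial $\theta_c$. Hence in this case $\Sigma_c$ is a binary junction tree, which we denote by $T_c$.

### 3.3 Optimality and the converse correspondence

Let $M_J(G)$ be the number of AND nodes of scope $J$. Given nonnegative weights $a_J$ and $b$, put

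$$\mathrm{cost}(G)=\sum_J a_J\,M_J(G)+b\,A(G),$$

and define $\mathrm{cost}(\Sigma)$ in the same way. Special cases are the number of multiplications, the number of additions, and their sum.

**Theorem 3.1** *For every regular model and every graph $G$ for $Q$,*

$$\mathbb E\,M_J(\Sigma_c)\le M_J(G)\quad\text{for all }J,\qquad \mathbb E\,A(\Sigma_c)\le A(G).$$

*Consequently, for all nonnegative weights, the least cost of a graph for $Q$ equals the least cost of a schedule for $Q$. In particular,*

$$\min_{G\text{ a graph for }Z}\mathrm{cost}(G)=\min_{T\text{ a binary junction tree}}\mathrm{cost}(T).$$

(Proof) By Eq. 4 and Lemma 3.2, each node $g=g_1\wedge g_2$ satisfies

$$w(g)\Pr[g\text{ active}]\ \le\ \frac{w(g)}{n(g)}=\frac1{\rho(g_1)\rho(g_2)}\ \le\ 1.\tag{5}$$

Take expectations in Lemma 3.4 and apply Eq. 5 and Lemma 3.3. This proves the two inequalities.

Hence $\mathrm{cost}(\Sigma_c)\le\mathrm{cost}(G)$ for some $c$. Conversely, $\mathrm{cost}(G_\Sigma)=\mathrm{cost}(\Sigma)$ for every schedule $\Sigma$. The last assertion follows because $\Sigma_c=T_c$ when $Q=\{I\}$. Q.E.D.

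As an illustration, take the example network of [Sato, 2007], with $d$-valued variables and $X_5$ observed. Its tables are

$$\theta_1(x_1),\quad\theta_2(x_1,x_2),\quad\theta_3(x_2,x_3),\quad\theta_4(x_3,x_4),\quad\theta_5(x_4,x_1).$$

The last four form a cycle. The tree $(((2,3),(4,5)),1)$ uses $2d^3+d^2+d$ multiplications.

Any binary junction tree for this network has three inner nodes besides the root, and each divides the tables into three parts $K,L,\bar J$. Two of these nodes divide the cycle into three nonempty parts, so they have $w\ge d^3$. The third divides it into two and has $w\ge d^2$. The root has $w\ge d$. By Theorem 3.1, the minimum number of multiplications over all graphs for $Z$ is exactly $2d^3+d^2+d$.

We now describe all the graphs that attain the minimum.

**Theorem 3.2** *Let all weights be positive, and let $G$ be a graph for $Z$ of least cost. Then $G$ is exact, and every $T_c$ is a binary junction tree of least cost.*

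*Let $g$ be any node, $J$ its scope, and $z$ the state containing $U_g$. Then $J$ is a node of $T_c$ for every $c$ that $g$ matches, and*

$$\mathrm{outside}(g)=\mu_{\bar J}(z).$$

*If $g$ is the root or a child of an AND node, then also*

$$\mathrm{inside}(g)=\mu_J(z).$$

*If only one binary junction tree $T$ has least cost, then $G$ equals $G_T$ up to the order of operands and the bracketing of sums.*

(Proof) The proof of Theorem 3.1 gives

$$\min_T\mathrm{cost}(T)\le\mathbb E\,\mathrm{cost}(T_c)\le\sum_{g\text{ AND}}a_{J_g}w(g)\Pr[g\text{ active}]+b\sum_{g\text{ OR}}\mathbb E\,D_g\le\mathrm{cost}(G).$$

The two ends are equal, so every $T_c$ has least cost. As the weights are positive, Eq. 5 is tight at every AND node and Lemma 3.3 is tight at every OR node. We obtain three facts.

(a) The children of each OR node have disjoint sets $U$.

(b) Each child of an AND node has $\rho=1$.

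(c) Each node is active whenever it matches $c$. For leaves this holds because the active proof tree has monomial $\theta_c$.

*Inside probabilities.* By (a), Lemma 3.1 and induction, $\mathrm{inside}(g)=\sum_{u\in U_g}\theta_u$ for all $g$. So $G$ is exact, and (b) gives the stated inside identity. By (c), $J$ is a node of $T_c$ whenever $g$ matches $c$.

*Outside probabilities.* Unfolding Eq. 3 expresses $\mathrm{outside}(g)$ as a sum over the paths from the root to $g$. Each path contributes the product of the inside polynomials of the other children of the AND nodes above $g$. Hence $\mathrm{inside}(g)\,\mathrm{outside}(g)$ is the sum of the monomials of the proof trees containing $g$.

Since $G$ is exact, each $\theta_c$ has just one proof tree, namely the active one. By (c), this tree contains $g$ exactly when $c_J\in U_g$. The state $z$ is a complete bipartite component of $B_J$, so

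$$\mathrm{inside}(g)\,\mathrm{outside}(g)=\sum_{c:\ c_J\in U_g}\theta_c=\Bigl(\sum_{u\in U_g}\theta_u\Bigr)\mu_{\bar J}(z).$$

Cancelling the nonzero polynomial $\mathrm{inside}(g)$ proves the outside identity.

*Uniqueness.* Suppose $T_c=T$ for all $c$. Every node is active for some $c$. So every scope belongs to $T$, and by (b) every AND node computes a term of Eq. 1 for a split of $T$.

Fix $J\in T$ and a state $z$, and take $c$ with $c_J$ in $z$. The highest active node $h$ of scope $J$ is the root or a child of an AND node, so it computes $\mu_J(z)$. By (c), any other node of scope $J$ and state $z$ is active together with $h$ for some explanation. One of the two therefore lies below the other along a path of OR nodes.

By (a), the sets $U$ grow strictly along such a path. So $h$ is the upper node, and it is the only node computing $\mu_J(z)$. Again by (a), the nodes of scope $J$ and state $z$ form a tree below $h$. This tree adds each term of Eq. 1 once, or each atom of the class once if $|J|=1$. This describes $G_T$. Q.E.D.

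We next count both passes of the IO computation on an exact graph. Let $P=\sum_j|Y_j|$ be the number of atoms.

A node of scope $I$ has only OR nodes above it, so exactness forces its outside probability to be $1$. We do not charge for multiplying by this $1$. Eq. 3 then takes $2(M-M_I)$ multiplications. It has $2(M+A)$ terms, spread over $M+A+P-1$ nodes, so it takes $M+A-P+1$ additions. The two passes together take

$$3M-2M_I\ \text{ multiplications and }\ M+2A-P+1\ \text{ additions.}\tag{6}$$

**Corollary 3.1** *Give multiplications a price $\alpha\ge0$ and additions a price $\beta\ge0$. Among all exact graphs for $Z$, the price of the IO computation is minimized by $G_T$ for some binary junction tree $T$, that is, by two-phase BP. If $\beta>0$, every minimizer satisfies the identities of Theorem 3.2.*

(Proof) By Eq. 6, the price differs by a constant from the cost with $a_I=\alpha+\beta$, $a_J=3\alpha+\beta$ for $J\ne I$, and $b=2\beta$. The graphs $G_T$ are exact, so Theorems 3.1 and 3.2 apply. Q.E.D.

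### 3.4 Approximation, maximization and normalized tables

A *monotone circuit* is like an explanation graph, except that nonnegative real constants may also occur as leaves. It *approximates* a positive function on a set if the ratio of its output to that function stays between two positive constants on the set. The constants may depend on the circuit.

**Proposition 3.1** *Suppose a monotone circuit with $M$ multiplications and $A$ additions approximates $Z$ on $(0,\varepsilon]^P$ for some $\varepsilon>0$. Then for all $\alpha,\beta\ge0$,*

$$\alpha M+\beta A\ \ge\ \min_T\bigl(\alpha M(G_T)+\beta A(G_T)\bigr).\tag{7}$$

*The same holds for a $(\max,\times)$ circuit approximating $\max_c\theta_c$, with $A$ counting maximizations.*

(Proof) We use the lowest-degree argument of Jerrum and Snir [1982]. Let $f$ be the output polynomial and $f_0$ its homogeneous part of least degree. Scale all atoms by $t$ and let $t\to0$. This shows that $f_0$ has degree $m$ and that $\gamma Z\le f_0\le\gamma'Z$ at all positive points, for some constants $\gamma,\gamma'>0$. By continuity these bounds hold at all nonnegative points.

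Set the atoms of one monomial of $f_0$ to $1$ and the others to $0$. Then $Z>0$, so this monomial is divisible by some $\theta_c$. Having degree $m$, it equals $\theta_c$. Conversely, set the atoms of any $\theta_c$ to $1$ and the others to $0$. Then $f_0>0$, so $\theta_c$ occurs in $f_0$. Thus $f_0$ and $Z$ have the same monomials.

Remove the nodes that compute $0$, bypassing the sums they feed. Where the children of a sum have different least degrees, replace the sum by the child of smaller least degree. Each remaining node now computes the lowest part of its former polynomial.

A node of positive degree with a constant child is now a product. Replace it by its other child, which changes only coefficients. After deleting unused nodes we have a graph for $Z$ with at most $M$ AND nodes and $A$ OR nodes. Theorem 3.1 gives Eq. 7.

For the last assertion, replacing $\max$ by $+$ changes the output of a fixed circuit by a bounded factor, and $Z/|C|\le\max_c\theta_c\le Z$. Q.E.D.

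A probabilistic logic program may also exploit the fact that the rows of the tables sum to one. Some condition on the evidence is then necessary, since without evidence $Z=1$.

**Corollary 3.2** *Suppose the evidence excludes at least one value of each variable of a BN. Then Eq. 7 holds for every monotone circuit that reads any entries of the tables and approximates the probability of the evidence on all positive normalized tables.*

(Proof) Let $d$ be the largest range size. Give the atoms of $Z$ arbitrary values in $(0,1/(2d)]$. Every row has an entry that is not an atom of $Z$. Divide the remaining mass of the row equally among such entries, so that they lie in $[1/(2d),1]$. Replacing these entries by the constant $1$ changes the output by a bounded factor. Proposition 3.1 applies to the resulting circuit. Q.E.D.

### 3.5 Outside probabilities by arbitrary graphs

Parameter learning needs $Z$ and the outside probabilities of the atoms. The latter are the derivatives $\partial Z/\partial\theta_j(y)=\mu_{I\setminus\{j\}}(z)$, where $z$ is the state containing $y$. They need not be obtained from Eq. 3. Theorem 3.1, applied to

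$$Q^*=\{I\}\cup\{I\setminus\{j\}:j\in I\},$$

shows that a schedule of whole messages is still optimal. On a chain, one junction tree suffices to minimize the number of multiplications.

**Proposition 3.2** *Consider the tables $\theta_1(x_1)$, $\theta_j(x_{j-1},x_j)$ for $1<j<m$, and $\theta_m(x_{m-1})$, over $d$-valued variables. The least number of multiplications in a graph for $Q^*$ is $3(m-2)d^2+d$. The forward-backward computation attains it.*

(Proof) For the upper bound, apply Eq. 6 to the tree with inner nodes $\{1,\dots,j\}$, $2\le j\le m$. It has $M=(m-2)d^2+d$ and $M_I=d$.

For the lower bound it suffices, by Theorem 3.1, to consider a schedule. Call a member $J$ *proper* if $2\le|J|<m$. Its split divides the chain into three nonempty parts $K,L,\bar J$, so $M_J\ge d^2$. Also $M_I\ge d$.

It remains to show that a schedule containing all the sets $I\setminus\{j\}$ has at least $3(m-2)$ proper members. This is the folklore bound for leave-one-out products, which we prove by induction. The case $m=2$ is trivial.

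Let $m\ge3$. A smallest member that is not a singleton is a pair $\{i,j\}$. Following splits from $I\setminus\{i\}$ down to $\{j\}$, we find a member $H$ that omits $i$ and has $\{j\}$ as a part of its split. So $\{i,j\}$, $H$ and $I\setminus\{j\}$ are three distinct proper members.

Delete $j$ from all members and discard the empty set. Each resulting set $J'$ with $|J'|\ge2$ is the image of a member whose split has no part $\{j\}$. Indeed, if $J'\cup\{j\}$ has that part, then $J'$ is itself a member. These splits give a schedule on $I\setminus\{j\}$ that contains the complement of every singleton. Its proper members are images of old proper members other than the three above. Hence the old schedule had at least $3(m-3)+3$ proper members. Q.E.D.

When all operations are counted, one junction tree may not suffice. So schedules cannot be replaced by two-phase BP in Theorem 3.1 for $Q^*$.

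**Proposition 3.3** *There is a model with four tables for which some schedule for $Q^*$ uses fewer operations than the IO computation on any exact graph for $Z$.*

(Proof) Take four tables in a cycle. Let the variables shared by the pairs $12$, $23$, $34$ and $41$ have $1000$, $7$, $3$ and $5$ values respectively. Singletons cost nothing, and any other member costs $2w-s$ operations. The following schedule takes $196378$ operations.

| member | split | $w$ | $s$ | $2w-s$ |
|---|---|---|---|---|
| 12 | 1, 2 | 35000 | 35 | 69965 |
| 123 | 12, 3 | 105 | 15 | 195 |
| 124 | 12, 4 | 105 | 21 | 189 |
| 23 | 2, 3 | 21000 | 3000 | 39000 |
| 234 | 23, 4 | 15000 | 5000 | 25000 |
| 14 | 1, 4 | 15000 | 3000 | 27000 |
| 134 | 14, 3 | 21000 | 7000 | 35000 |
| 1234 | 123, 4 | 15 | 1 | 29 |

By Corollary 3.1 we need only compare it with binary junction trees. Such a tree has an edge dividing the tables into two pairs. Let $\sigma$ be the number of states of this division. Let $r$ be the value of $w$ at the root, and $W$ the sum of $w$ over the other two inner nodes.

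Then $M=W+r$, $M_I=r\ge15$, $A=W-\sigma-1$ and $P=12036$. By Eq. 6, the IO computation takes $6W-2\sigma+2r-12037$ operations. For the pairings $12|34$, $23|14$ and $13|24$, the values of $(W,\sigma)$ are $(35105,35)$, $(36000,3000)$ and $(210000,105000)$. In each case the total is at least $197993$. Q.E.D.

## 4 Conclusion

Sato showed that BP is an IO computation. We have shown that BP on a suitable binary junction tree is a cheapest IO computation (Theorem 3.1, Corollary 3.1), and that every explanation graph of minimum size computes BP messages in both passes (Theorem 3.2). For BNs, any saving from propositionalization must therefore come from relations among the parameters, such as zeros, ties or normalization.

The correspondence in Sato's direction has also been explained through differentiation, by Park and Darwiche [2004] for junction trees and by Eisner [2016] for grammars. Evenbly and Pfeifer [2014] give the tensor network form of the factor $3$ in Eq. 6. These results concern computations already organized along a tree or a chart.

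Closest to our proof are Jerrum and Snir [1982] and Komarath *et al.* [2020]. The former weight a product gate by the reciprocal of the number of monomials it serves, and obtain exact multiplication counts for polynomials such as iterated matrix products and the permanent. Eq. 5 is a form of that idea. The latter read a tree decomposition off a proof tree, as we do, and obtain the treewidth exponent for a fixed graph. They also show that Schnorr's [1976] method for counting additions is not tight even for a four-cycle. Related asymptotic bounds for join queries appear in [Berkholz and Vinall-Smeeth, 2025; Schoell and Vinall-Smeeth, 2026]. To our knowledge, the new contributions here are the exact equality for every network, the accounting of additions in Lemmas 3.2–3.4, and the description of all minimizers.

In coding theory, the minimal trellis is known to minimize the Viterbi operation counts among trellises with a given coordinate order [McEliece, 1996; Vardy and Kschischang, 1996]. Minimal tree realizations likewise minimize state and constraint sizes on a given tree [Forney, 2003; Kashyap, 2007], and our $s$ and $w$ are Forney's quantities. For group codes, Theorem 3.1 and Proposition 3.1 enlarge the class of competitors to all sum-product and max-product circuits.

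Subtraction cannot be admitted. Three tables on a triangle compute the trace of a product of three matrices, where Strassen's [1969] algorithm beats every junction tree for large domains. We leave two questions open. One is the exact cost for normalized tables when the evidence leaves some variables unrestricted. The other is whether the saving in Proposition 3.3 can occur when only multiplications are counted.

## References

[Berkholz and Vinall-Smeeth, 2025] C. Berkholz and H. Vinall-Smeeth. Factorised representations of join queries: tight bounds and a new dichotomy. arXiv:2503.20438, 2025.

[Darwiche, 2001] A. Darwiche. Recursive conditioning. *Artificial Intelligence*, 126:5–41, 2001.

[Eisner, 2016] J. Eisner. Inside-outside and forward-backward algorithms are just backprop. In *Proceedings of the Workshop on Structured Prediction for NLP*, pages 1–17, 2016.

[Evenbly and Pfeifer, 2014] G. Evenbly and R. N. C. Pfeifer. Improving the efficiency of variational tensor network algorithms. *Physical Review B*, 89:245118, 2014.

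[Forney, 2003] G. D. Forney, Jr. Codes on graphs: constraint complexity of cycle-free realizations of linear codes. *IEEE Transactions on Information Theory*, 49(7):1597–1610, 2003.

[Jerrum and Snir, 1982] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3):874–897, 1982.

[Kashyap, 2007] N. Kashyap. On minimal tree realizations of linear codes. arXiv:0711.1383, 2007.

[Komarath *et al.*, 2020] B. Komarath, A. Pandey, and C. S. Rahul. Graph homomorphism polynomials: algorithms and complexity. arXiv:2011.04778, 2020.

[McEliece, 1996] R. J. McEliece. On the BCJR trellis for linear block codes. *IEEE Transactions on Information Theory*, 42(4):1072–1092, 1996.

[Park and Darwiche, 2004] J. D. Park and A. Darwiche. A differential semantics for jointree algorithms. *Artificial Intelligence*, 156(2):197–216, 2004.

[Sato, 2007] T. Sato. Inside-outside probability computation for belief propagation. In *Proceedings of the 20th International Joint Conference on Artificial Intelligence (IJCAI'07)*, 2007.

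[Sato and Kameya, 2001] T. Sato and Y. Kameya. Parameter learning of logic programs for symbolic-statistical modeling. *Journal of Artificial Intelligence Research*, 15:391–454, 2001.

[Schnorr, 1976] C. P. Schnorr. A lower bound on the number of additions in monotone computations. *Theoretical Computer Science*, 2(3):305–315, 1976.

[Schoell and Vinall-Smeeth, 2026] A. T. Schoell and H. Vinall-Smeeth. A tractable circuit map for join queries. arXiv:2612.46474, 2026.

[Shenoy, 1997] P. P. Shenoy. Binary join trees for computing marginals in the Shenoy-Shafer architecture. *International Journal of Approximate Reasoning*, 17:239–263, 1997.

[Strassen, 1969] V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik*, 13:354–356, 1969.

[Vardy and Kschischang, 1996] A. Vardy and F. R. Kschischang. Proof of a conjecture of McEliece regarding the expansion index of the minimal trellis. *IEEE Transactions on Information Theory*, 42(6):2027–2034, 1996.
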